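\documentclass[11pt,a4paper]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\arctanh}{arctanh}
\newcommand{\TSG}{T_{\rm SG}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{Undamped Belief Propagation on single instances: the uniform
stability threshold for the 2D random bond Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On single instances of the 2D $\pm J$ Ising model, Belief Propagation (BP) is observed to stop converging near the Bethe spin-glass temperature $\TSG\simeq1.519$, although its fixed points are already magnetized there. We prove that $\TSG$ is the exact threshold for stability uniformly in the system size, for undamped checkerboard updates on the square lattice in zero field and any density $0<\rho<1$ of ferromagnetic bonds. Above $\TSG$ every sample has a fixed point near which BP converges, with bounds independent of the size. At every positive temperature below $\TSG$, with high probability, every fixed point amplifies some vanishingly small perturbation to order one. If bonds are also removed at random, BP then fails to converge from almost every initial condition. More generally, for Ising models of maximum degree $\Delta\ge3$ with arbitrary fields, every local minimum of the Bethe free energy is stable under site by site updates in a fixed order when $(\Delta-1)\max\tanh^2(\beta J_{ij})<1$, and this threshold is optimal. Just beyond it, the unstable modes of a minimum are concentrated on weakly magnetized sites. We do not prove convergence from arbitrary initial conditions.
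\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Intro}

Half a century after the introduction of the Edwards-Anderson model \cite{EA}, our analytical picture of spin glasses still rests largely on mean-field approximations. The simplest one with finite connectivity is that of Bethe. For couplings $\pm1$ and degree $\Delta$ it predicts a spin-glass transition at $(\Delta-1)\tanh^2\beta=1$ \cite{Thouless,MP}. The approximation can also be used on a given sample, since the stationary points of the Bethe free energy are the fixed points of the Belief Propagation (BP) algorithm \cite{YFW}.

Lage-Castellanos, Mulet, Ricci-Tersenghi and Rizzo \cite{dual,LMRR} compared the average case with single instances of the square lattice. They found that BP, and likewise its plaquette generalization GBP, stops converging close to the spin-glass temperature of the corresponding replica calculation. As they point out, this agreement is puzzling. The replica calculation tests the paramagnetic solution, whereas on a given sample the algorithm leaves that solution at a much higher temperature, because regions of low frustration become magnetized \cite{ZW}. For GBP they saw the oscillations start in the weakly magnetized regions, and argued that the average case calculation applies there.

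The available theorems do not settle the matter, even for BP. Contraction arguments \cite{TJ,IFW,MK07} imply a unique fixed point, and on the square lattice they stop at $T\simeq2.885$. The convergence theorem of Koehler \cite{Koehler} goes beyond uniqueness, but only for ferromagnets. Mooij and Kappen \cite{MK05} analyzed the stability of the paramagnetic fixed point. Heskes \cite{Heskes} showed that stable fixed points are local minima of the Bethe free energy. Watanabe and Fukumizu \cite{WF} related both properties to the spectrum of a weighted non-backtracking matrix, asked under which conditions a minimum is stable, and gave a partial answer for ferromagnetic couplings. A hint of the right threshold comes from the unweighted non-backtracking matrix, whose non-real eigenvalues have modulus at most $\sqrt{\Delta-1}$ \cite{KS}.

Here we show that for BP the agreement is exact, in the following sense. Consider the square lattice in zero field, with undamped checkerboard updates. Above the Bethe spin-glass temperature there is always a fixed point that is stable uniformly in the system size, and below it a large sample has, with high probability, no such fixed point (Theorem \ref{th:main}). With any positive dilution, BP then fails to converge from almost every initial condition.

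The reason has nothing to do with the independence of the messages. Near the paramagnetic point, BP is coordinate descent on the Bethe free energy, over-relaxed by a factor $1+(\Delta-1)\tanh^2\beta$, and the spin-glass temperature is where this factor reaches $2$. We construct a Lyapunov function that carries this picture over to magnetized fixed points. It gives an optimal answer to the question of Ref.~\cite{WF} in terms of the degree and the coupling strength, for Ising models updated site by site in a fixed order (Theorem \ref{th:stable}). It also shows that, just beyond the threshold, the unstable modes of a minimum lie in weakly magnetized regions (Theorem \ref{th:modes}). All our convergence statements are local, and we treat neither damping nor GBP.

Section \ref{sec:BP} defines the dynamics and states the main result. Section \ref{sec:Lyap} deals with the stable phase, and section \ref{sec:Lin} with the linearized equations. In section \ref{sec:FF} we prove the instability on the lattice, using an inequality derived in the Appendix. Section \ref{sec:Conc} contains our conclusions.

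\section{The Belief Propagation dynamics}
\label{sec:BP}

Take a finite simple graph with degrees $d_i\le\Delta$, where $\Delta\ge3$, and the Gibbs weight $\exp(\sum_{(ij)}K_{ij}s_is_j+\sum_iB_is_i)$, with $s_i=\pm1$ and $K_{ij}=\beta J_{ij}$. Put
\[
\theta=\max_{(ij)}\tanh|K_{ij}|\;,\qquad g_{ij}(x)=\arctanh(\tanh K_{ij}\tanh x)\;.
\]
A configuration $u$ consists of a real message $u_{j\to i}$ on each directed link, and $\|\cdot\|$ is the Euclidean norm. The local fields, cavity fields and residuals are
\begin{equation}
h_i=B_i+\sum_{j\in\partial i}u_{j\to i}\;,\qquad x_{i\to j}=h_i-u_{j\to i}\;,\qquad
r_{j\to i}=g_{ij}(x_{j\to i})-u_{j\to i}\;.
\end{equation}
A fixed point is a configuration with $r=0$. To \emph{update} site $i$ means to add $r_{j\to i}$ to $u_{j\to i}$ for all $j\in\partial i$. A \emph{sweep} updates every site once, in a fixed order $\prec$, and $u^n$ is the configuration after $n$ sweeps. On the square lattice we use the checkerboard order, with the even sites first. The usual parallel update splits into two independent checkerboard dynamics.

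We call $u$ \emph{settled} if $r_{i\to j}=0$ whenever $i\prec j$. The residual $r_{i\to j}$ changes only when $i$ or $j$ is updated, so every sweep ends in a settled configuration. Moreover, in a sweep that starts from a settled configuration, all the residuals going out of a site vanish just before its update.

Let $\TSG=1/\arctanh(1/\sqrt3)$ be the Bethe spin-glass temperature for degree four.

\begin{theorem}
\label{th:main}
Consider the square lattice with $N=L^2$ sites, free boundaries, $B_i=0$ and the checkerboard order. Let the couplings $J_{ij}\in\{-1,0,1\}$ be i.i.d., with both $+1$ and $-1$ having positive probability. Links with $J_{ij}=0$ are deleted.

(a) If $T>\TSG$, there is $C=C(T)$ such that every sample of every size has a fixed point $u^*$ with the following property. Whenever $\|u^0-u^*\|\le1/C$, the sequence $u^n$ converges to a fixed point and
\[
\sum_{n\ge0}\|u^{n+1}-u^n\|^2\le C\,\|u^0-u^*\|^2\;.
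\]

(b) If $0<T<\TSG$, there are $c,\delta>0$ such that, with probability tending to one as $N\to\infty$, for every fixed point $u^*$ there is $u^0$ with
\[
\|u^0-u^*\|\le e^{-c\sqrt{\ln N}}\;,\qquad \sup_n\|u^{n+1}-u^n\|\ge\delta\;.
\]

(c) If $0<T<\TSG$ and $J_{ij}=0$ has positive probability, then with probability tending to one the sequence $u^n$ fails to converge for Lebesgue almost every $u^0$.
\end{theorem}

We need some notation for the beliefs. The magnetization of site $i$ is $m_i=\tanh h_i$. The belief of a link is
\[
b_{ij}(s_i,s_j)=\exp\big(K_{ij}s_is_j+x_{i\to j}s_i+x_{j\to i}s_j-\psi_{ij}(x_{i\to j},x_{j\to i})\big)\;,
\]
where $\psi_{ij}$ fixes the normalization. Its magnetization at $i$ is $\mu_{j\to i}=\tanh(h_i+r_{j\to i})$. Differentiation with respect to $x_{j\to i}$ shows that its covariance is $(1-\mu_{j\to i}^2)g_{ij}'(x_{j\to i})$. Its correlation coefficient $\chi_{ij}$ therefore satisfies
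\begin{equation}
\chi_{ij}^2=g_{ij}'(x_{i\to j})\,g_{ij}'(x_{j\to i})\le\theta^2\;.
\label{eq:chi}
\end{equation}

Write $\phi(h)=\ln(2\cosh h)$, and let $\phi^*$ and $\psi_{ij}^*$ be the Legendre transforms. The Bethe free energy, multiplied by $\beta$ and minimized over the link correlations \cite{WT}, is
\begin{equation}
F(m)=\sum_{(ij)}\psi_{ij}^*(m_i,m_j)-\sum_i\big[(d_i-1)\phi^*(m_i)+B_im_i\big]\;.
\end{equation}
With $(\hat x_{i\to j},\hat x_{j\to i})=\nabla\psi^*_{ij}(m_i,m_j)$ one has $\partial_iF=\arctanh m_i-B_i-\sum_jg_{ij}(\hat x_{j\to i})$. Hence the critical points of $F$ correspond to the fixed points of BP, through $u_{j\to i}=g_{ij}(\hat x_{j\to i})$. Since the $g_{ij}$ are bounded, $\partial_iF$ has the sign of $m_i$ when $|m_i|$ is close to one. Thus $F$ attains its minimum at a critical point.

\section{A Lyapunov function for the stable phase}
\label{sec:Lyap}

\begin{theorem}
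\label{th:stable}
The following statements hold for any fixed order of the sites.

(a) For arbitrary couplings and fields, let $u^*$ correspond to a local minimum of $F$, and suppose that $(\Delta-1)\chi_{ij}^2<1$ on every link at $u^*$. Then $u^*$ is Lyapunov stable, and every trajectory starting close enough to it converges to a fixed point. In particular this holds for all local minima if $(\Delta-1)\theta^2<1$.

(b) For arbitrary couplings and fields, let $\epsilon>0$ satisfy $(\Delta-1)\theta^2e^{4\Delta\epsilon}<1$. If from some time on no update changes a message by more than $\epsilon$, the trajectory converges to a fixed point.

(c) Let $(\Delta-1)\theta^2>1$. For the antiferromagnet with $\tanh K_{ij}=-\theta$ and $B_i=0$ on the complete graph with $\Delta+1$ sites, the global minimum is the only critical point of $F$, and BP fails to converge for almost every $u^0$.
\end{theorem}

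Part (c) is proved in the next section. For the other parts we use the relative entropy between a spin in a field $a$ and a spin in a field $b$,
\begin{align}
D(a,b)&=\phi(b)-\phi(a)-\phi'(a)(b-a)\nonumber\\
&=\int_a^b\frac{b-y}{\cosh^2y}\,dy=\int_{\tanh a}^{\tanh b}\frac{y-\tanh a}{1-y^2}\,dy\;.
\label{eq:D}
\end{align}
Define
\begin{equation}
\Phi=\sum_i(d_i-1)\phi(h_i)-\sum_{(ij)}\psi_{ij}\;,\qquad
\cD=\sum_{j\to i}D(h_i,h_i+r_{j\to i})\;,\qquad
V=\Phi+\frac{\Delta-1}{\Delta-2}\,\cD\;.
\end{equation}
The function $\Phi$ is a standard expression for the Bethe free energy in terms of messages. The term $\cD$ measures the disagreement between site and link beliefs.

\begin{lemma}
\label{lem:step}
Update a site $i$ whose outgoing residuals vanish. Write $h=h_i$, $r_j=r_{j\to i}$, $R=\sum_jr_j$ and $I=\sum_jD(h,h+r_j)$. Suppose that $|r_j|\le\epsilon$ for all $j$, and that $|\chi_{ij}|\le\bar\chi$ on the segment joining the old and new configurations. Put $\tau=(\Delta-1)\bar\chi^2e^{4\Delta\epsilon}$. If $\tau<1$, then $V$ decreases by at least $(1-\tau)I/(\Delta-2)$.
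\end{lemma}

\begin{proof}
Put $S=D(h,h+R)$. Up to a function of $x_{j\to i}$, which the update does not change, $\psi_{ij}$ equals $\phi(x_{i\to j}+g_{ij}(x_{j\to i}))$. The argument of $\phi$ goes from $h+r_j$ to $h+R$. Hence
\begin{equation}
\Phi^{\rm new}-\Phi^{\rm old}=\sum_j\big[\phi(h+r_j)-\phi(h)\big]-\big[\phi(h+R)-\phi(h)\big]=I-S\;.
\label{eq:dPhi}
\end{equation}
The incoming residuals are erased and outgoing ones are created, so
\begin{equation}
\cD^{\rm new}-\cD^{\rm old}=O-I\;,\qquad O=\sum_jD(h_j,h_j+r^{\rm new}_{i\to j})\;.
\label{eq:dD}
\end{equation}

The conditional law of $s_j$ given $s_i$ under $b_{ij}$ is also unchanged. As the link magnetization $y$ at $i$ moves, the one at $j$ is thus an affine function $\tilde y$ of $y$. Its slope $\sigma$ obeys $\chi_{ij}^2=\sigma^2(1-y^2)/(1-\tilde y^2)$. The initial value of $\tilde y$ is $\tanh h_j$, because $r_{i\to j}$ was zero. Changing variable in the last integral of (\ref{eq:D}) gives
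\begin{equation}
D(h_j,h_j+r^{\rm new}_{i\to j})=\int_{\tanh(h+r_j)}^{\tanh(h+R)}\chi_{ij}^2(y)\,\frac{y-\tanh(h+r_j)}{1-y^2}\,dy\le\bar\chi^2D(h+r_j,h+R)\;.
\label{eq:sdpi}
\end{equation}
This is an instance of the strong data processing inequality \cite{AG}.

The fields $h+r_j$ and $h+R$ lie within $\Delta\epsilon$ of $h$. In that interval $D(a,b)$ is within a factor $e^{\pm2\Delta\epsilon}$ of $(b-a)^2/(2\cosh^2h)$. The identity
\begin{equation}
\sum_j(R-r_j)^2=(d_i-2)R^2+\sum_jr_j^2
\label{eq:star}
\end{equation}
then yields $(\Delta-1)O\le\tau[(\Delta-2)S+I]$. By (\ref{eq:dPhi}) and (\ref{eq:dD}), the change of $V$ is at most $-(1-\tau)[S+I/(\Delta-2)]$.
\end{proof}

\begin{lemma}
\label{lem:F}
For a settled configuration,
\begin{equation}
F(m)-\Phi=\sum_{(ij):\,i\prec j}\int_{m_i}^{\mu_{j\to i}}\frac{y-m_i}{(1-y^2)(1-\chi_{ij}^2(y))}\,dy\;,
\label{eq:FPhi}
\end{equation}
where $\chi_{ij}(y)$ refers to the link belief with magnetizations $(y,m_j)$. If all these coefficients are bounded in modulus by $\bar\chi$, then
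\begin{equation}
V\ge F(m)+\Big(\frac{\Delta-1}{\Delta-2}-\frac1{1-\bar\chi^2}\Big)\cD\;.
\label{eq:VF}
\end{equation}
The coefficient of $\cD$ is positive when $(\Delta-1)\bar\chi^2<1$. At a fixed point $V=F(m)$.
\end{lemma}

\begin{proof}
From $\phi(h_i)=h_im_i-\phi^*(m_i)$ and $\sum_jx_{i\to j}=(d_i-1)h_i+B_i$ we get
\[
F(m)-\Phi=\sum_{(ij)}\big[\psi_{ij}^*(m_i,m_j)+\psi_{ij}(x_{i\to j},x_{j\to i})-x_{i\to j}m_i-x_{j\to i}m_j\big]\;.
\]
For $i\prec j$ the link belief has magnetizations $(\mu_{j\to i},m_j)$. So the bracket, as a function of $m_i$ alone, vanishes together with its derivative at $\mu_{j\to i}$. Its second derivative at $y$ is a diagonal entry of the inverse covariance matrix, namely $1/[(1-y^2)(1-\chi_{ij}^2(y))]$. Taylor's formula gives (\ref{eq:FPhi}), and comparison with (\ref{eq:D}) gives (\ref{eq:VF}).
\end{proof}

From now on $c$ and $C$ denote positive constants whose values may change from line to line.

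\begin{proof}[Proof of Theorem \ref{th:stable}(a,b)]
Call a sweep $u^n\to u^{n+1}$ with $n\ge1$ \emph{good} if Lemma \ref{lem:step} applies to all its updates with a fixed $\tau<1$. For a good sweep,
\begin{equation}
V(u^n)-V(u^{n+1})\ge c\,\|u^{n+1}-u^n\|^2\;,\qquad\|\nabla V(u^n)\|\le C\,\|u^{n+1}-u^n\|\;.
\label{eq:descent}
\end{equation}
The first bound holds because the messages are bounded by $|K_{ij}|$, so that $I\ge c\sum_jr_j^2$. For the second, note that $\partial\Phi/\partial u_{j\to i}=\sum_{k\in\partial i\setminus j}(m_i-\mu_{k\to i})$, and that $\cD$ vanishes to second order in $r$. Hence $\|\nabla V\|\le C\|r\|$. Each nonzero residual of the settled configuration $u^n$ is a component of $u^{n+1}-u^n$.

We conclude by the standard argument of Ref.~\cite{AMA}. It uses the \L ojasiewicz inequality: for a real analytic function $V$ and a point $\bar u$, there are $0<\alpha<1$ and a neighborhood $U$ of $\bar u$ on which $|V-V(\bar u)|^\alpha\le C\|\nabla V\|$. Put $E_n=V(u^n)-V(\bar u)$. If $u^n\in U$, the sweep is good and $E_{n+1}\ge0$, then (\ref{eq:descent}) and the concavity of $E^{1-\alpha}$ give
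\begin{equation}
\|u^{n+1}-u^n\|\le C\big(E_n^{1-\alpha}-E_{n+1}^{1-\alpha}\big)\;.
\label{eq:length}
\end{equation}
Suppose that the last two conditions hold whenever $u^n\in U$. Summing (\ref{eq:length}), a trajectory that comes close enough to $\bar u$ stays in any prescribed neighborhood of $\bar u$ and has finite length. It therefore converges, and its limit has zero residuals.

In case (b) all late sweeps are good, with $\bar\chi=\theta$. We take for $\bar u$ an accumulation point, so that $E_n$ eventually decreases to zero. In case (a) we take $\bar u=u^*$ and shrink $U$. By continuity, every sweep with $n\ge1$ that starts in $U$ is good, and (\ref{eq:VF}) gives $V(u^{n+1})\ge F(m^{n+1})\ge V(u^*)$. Finally, $u^1\to u^*$ as $u^0\to u^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Here $\Delta=4$, and all constants depend only on $T$. Choose $\epsilon>0$ with $3e^{16\epsilon}\tanh^2\beta<1$. Let $u^*$ correspond to a global minimum of $F$, and put $E_n=V(u^n)-V(u^*)$. By (\ref{eq:VF}), $E_n\ge c\|r(u^n)\|^2$ for $n\ge1$.

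The gradient of $V$ vanishes at $u^*$. Its Hessian is bounded on the set $|u_{j\to i}|\le\beta$, since each term of $V$ contains boundedly many messages and each message enters boundedly many terms. A checkerboard sweep is Lipschitz with a constant independent of the sample. Hence $E_1\le C\|u^0-u^*\|^2$.

In a sweep starting from a settled $u^n$, no message changes by more than $3\|r(u^n)\|\le C\sqrt{E_n}$. So if $\|u^0-u^*\|$ is below a suitable constant, induction shows that all sweeps with $n\ge1$ are good and $0\le E_{n+1}\le E_n$. Summing the first bound in (\ref{eq:descent}), and using the Lipschitz bound for $n=0$, proves the stated inequality. Convergence follows from Theorem \ref{th:stable}(b).
\end{proof}

\section{Instabilities from the linearized equations}
\label{sec:Lin}

Suppose that $B_i=0$ and $\tanh K_{ij}=\theta A_{ij}$, where $A$ is an adjacency matrix with signs $\pm1$. For a perturbation $y$ of the paramagnetic fixed point $u=0$, put $H_i=\sum_jy_{j\to i}$. The linearized rule is $y_{j\to i}\leftarrow\theta A_{ij}(H_j-y_{i\to j})$. When the outgoing residuals vanish we have $y_{i\to j}=\theta A_{ij}(H_i-y_{j\to i})$, and the update closes on the fields:
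\begin{equation}
H_i\leftarrow H_i-(MH)_i\;,\qquad M={\rm diag}(\omega_i)-\theta A\;,\qquad\omega_i=1+(d_i-1)\theta^2\;.
\label{eq:SOR}
\end{equation}
The matrix $M/(1-\theta^2)$ is the Hessian of $F$ at $m=0$. Thus (\ref{eq:SOR}) is the method of successive over-relaxation with parameters $\omega_i$, and one update changes the quadratic form $Q(H)=H\cdot MH$ by
\begin{equation}
Q^{\rm new}-Q^{\rm old}=(\omega_i-2)\,(H_i^{\rm new}-H_i^{\rm old})^2\;.
\label{eq:dQ}
\end{equation}
The next lemma adapts Kahan's determinant argument for that method \cite{Varga}. A graph is \emph{frustrated} if no spin configuration satisfies all its links.

\begin{lemma}
\label{lem:det}
In this setting let the graph be connected and frustrated, with all $d_i\ge2$ and $\prod_i[(d_i-1)\theta^2]>1$. If $u=0$ is the only fixed point, then BP fails to converge for almost every $u^0$.
\end{lemma}

\begin{proof}
A settled configuration is determined by the messages $w_{ij}=u_{j\to i}$ with $i\prec j$, which can be chosen freely. The map $w^n\mapsto w^{n+1}$ is a composition of one step for each site. That step replaces the $d_i$ incoming messages by the $d_i$ numbers $g_{ij}(x_{i\to j})$. It is a local diffeomorphism, because $g_{ij}'\ne0$ and, for $d_i\ge2$, the cavity fields of a site are an invertible linear function of its incoming messages. For the same reason $u^0\mapsto w^1$ is a submersion.

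In the linearized theory the fields of a settled configuration obey
\[
H_i-\theta\sum_{k\prec i}A_{ik}H_k=\sum_{j\succ i}w_{ij}-\theta\sum_{k\prec i}A_{ik}w_{ki}\;,
\]
with sums over the neighbors of $i$. The left side is an invertible function of $H$. A nonzero vector $\xi$ orthogonal to the range of the right side would satisfy $\xi_i=\theta A_{ij}\xi_j$ on every link with $i\prec j$. Its signs would then satisfy all links, which is excluded. So $w\mapsto H$ is onto. By (\ref{eq:SOR}), a sweep acts on $H$ with a determinant of modulus $\prod_i[(d_i-1)\theta^2]>1$. Hence the linearized sweep has an eigenvalue of modulus larger than one.

For a smooth local diffeomorphism with such a fixed point, the points whose forward orbit stays in a small neighborhood lie in a submanifold of positive codimension (Ref.~\cite{Shub}, Theorem III.7). A convergent trajectory tends to $0$, so it eventually enters this null set. Preimages of null sets under submersions are null, and a countable union completes the proof.
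\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stable}(c)]
By Lemma \ref{lem:det} it suffices to show that $0$ is the only fixed point. Write $g=-g_{ij}$, an odd function with $0<g'<1$. At a fixed point,
\[
u_{j\to i}=-g\big(h_j+g(x_{i\to j})\big)\;,\qquad h_i=x_{i\to j}+u_{j\to i}\;.
\]
For given $h_j$ the first expression decreases with $x_{i\to j}$ and the second increases. So $h_i>h_k$ implies $u_{j\to i}<u_{j\to k}$ for all $j\ne i,k$, and hence $x_{i\to k}<x_{k\to i}$. This contradicts
\[
h_i-h_k=[x_{i\to k}+g(x_{i\to k})]-[x_{k\to i}+g(x_{k\to i})]\;.
\]
Thus all the local fields have the same value $h$, and $x_{i\to k}=x_{k\to i}$. Every cavity field then equals the solution $x$ of $x-g(x)=h$. Finally, $x=-(\Delta-1)g(x)$ forces $x=0$.
\end{proof}

\subsection{Location of the unstable modes}

We return to arbitrary couplings and fields. The following result is the counterpart for BP of the observation made in Ref.~\cite{LMRR} for GBP.

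\begin{theorem}
\label{th:modes}
Let $(\Delta-1)\theta^2\ge1$, and let $u^*$ correspond to a local minimum $m$ of $F$. Take an eigenvector of the linearized sweep at $u^*$ with eigenvalue $|\lambda|>1$. Let $\xi_{i\to j}$ be the perturbation of the cavity fields in this eigenvector, and give site $i$ the weight $\nu_i=(1-m_i^2)\sum_j|\xi_{i\to j}|^2$. Then
\begin{equation}
\frac{\sum_i\nu_im_i^2}{\sum_i\nu_i}\le\frac{1+\theta}{1-\theta}\;\frac{(\Delta-1)\theta^2-1}{(\Delta-2)\theta^2}\;.
\label{eq:modes}
\end{equation}
On the square lattice with couplings $\pm1$, the right side is $O(\TSG-T)$ as $T\uparrow\TSG$.
\end{theorem}

\begin{proof}
Since $\lambda\ne0$, the eigenvector is tangent to the manifold of settled configurations, and $\xi\ne0$. The functions $\Phi$, $\cD$ and $F$ are stationary at $u^*$. Let $\Phi_2$, $\cD_2$ and $F_2$ be their second order terms, extended to Hermitian forms and evaluated on the eigenvector. One sweep multiplies each of them by $|\lambda|^2$. Both $\cD_2$ and $F_2$ are nonnegative.

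Let $S_2$, $I_2$ and $O_2$ be the second order terms of $S$, $I$ and $O$, summed over the sweep. Equation (\ref{eq:dD}) gives $O_2-I_2=(|\lambda|^2-1)\cD_2\ge0$. Equation (\ref{eq:FPhi}) gives $F_2\le\Phi_2+\cD_2/(1-\theta^2)$. Together with (\ref{eq:dPhi}),
\[
0\le(|\lambda|^2-1)F_2\le I_2-S_2+\frac{O_2-I_2}{1-\theta^2}\;.
\]
The quantity $R-r_j$ is the change of $x_{i\to j}$ during the sweep, that is $(\lambda-1)\xi_{i\to j}$. Therefore (\ref{eq:star}) gives
\[
\frac{|\lambda-1|^2}{2}\sum_i\nu_i\le(\Delta-2)S_2+I_2\le(\Delta-1)I_2+\frac{\Delta-2}{1-\theta^2}(O_2-I_2)\le\frac{\Delta-2}{1-\theta^2}\,O_2\;.
\]
The last step uses $(\Delta-1)\theta^2\ge1$. By (\ref{eq:sdpi}),
\[
O_2=\frac{|\lambda-1|^2}{2}\sum_{i\to j}\chi_{ij}^2(1-m_i^2)|\xi_{i\to j}|^2\;.
\]
So the weighted average of $\chi_{ij}^2$ is at least $(1-\theta^2)/(\Delta-2)$.

Let $t$ be the larger of $|\tanh x_{i\to j}|$ and $|\tanh x_{j\to i}|$, so that $|m_i|\le(1+\theta)t$. Since $|g_{ij}'(x)|\le\theta[1-(1-\theta^2)\tanh^2x]$, equation (\ref{eq:chi}) gives $\chi_{ij}^2\le\theta^2[1-m_i^2(1-\theta)/(1+\theta)]$. Taking the weighted average proves (\ref{eq:modes}).
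\end{proof}

\section{Fully frustrated regions and the unstable phase}
\label{sec:FF}

We now work on the square lattice, with $\theta=\tanh\beta$ and $3\theta^2>1$. The difficulty is that BP may escape the instability (\ref{eq:dQ}) by magnetizing the spins. This cannot happen in a region where every plaquette is frustrated \cite{Villain}, because of the following inequality, proved in the Appendix.

\begin{lemma}
\label{lem:plaq}
For every $\beta>0$ there is $\eta>0$ with the following property. Take a plaquette with couplings $K_{ij}=\pm\beta$ of negative product. Let its sites carry fields $|a_i|\le4\beta$, and let the eight messages on its links solve $u_{j\to i}=g_{ij}(a_j-u_{i\to j})$. Then
\begin{equation}
G:=\sum_{(ij)}(a_iu_{j\to i}+a_ju_{i\to j})\le\Big(\frac12-\eta\Big)\sum_ia_i^2\;.
\end{equation}
\end{lemma}

Shade the plaquettes of the lattice alternately, so that each link belongs to one shaded plaquette and each site to two. Let $\cP_n$ be the set of shaded plaquettes within distance $n$, in the maximum norm, of a given one.

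\begin{proof}[Proof of Theorem \ref{th:main}(c)]
Consider the graph formed by the links of $\cP_n$, with all these plaquettes frustrated. At a fixed point on this graph, Lemma \ref{lem:plaq} gives
\[
\sum_ih_i^2=\sum_{P\in\cP_n}G_P\le(1-2\eta)\sum_ih_i^2\;,
\]
so all the fields vanish. The two equations of a link imply
\begin{equation}
|u_{j\to i}|\le\frac{\theta}{1-\theta}\max(|h_i|,|h_j|)\;,
\label{eq:ubound}
\end{equation}
and thus $u=0$. The graph is connected. It has of order $n^2$ sites of degree four, and its other $O(n)$ sites have degree two. Hence Lemma \ref{lem:det} applies for a large fixed $n$. With probability tending to one, this graph occurs as a connected component of the sample, and the messages on a component evolve independently of the rest.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
All the constants are independent of $N$.

\emph{Step 1: a paramagnetic region.} Take $J=1$ on the horizontal links, and $J=(-1)^k$ on the vertical links of column $k$. This pattern frustrates every plaquette. It appears in a given box of side $\ell$ with probability at least $e^{-C\ell^2}$, and there are $\lfloor L/\ell\rfloor^2$ disjoint boxes. So, with probability tending to one, it appears in some box of side $\ell=\lfloor c\sqrt{\ln N}\rfloor$.

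Let $u^*$ be any fixed point of such a sample. Center $\cP_n$ in the box, and for $n\le\ell/3$ put $X_n=\sum_{P\in\cP_n}\sum_{i\in P}h_i^2$. Write $u_{P\to i}$ for the sum of the two messages that reach $i$ along $P$. Lemma \ref{lem:plaq} gives
\[
\eta X_n\le\sum_{P\in\cP_n}\sum_{i\in P}h_i\Big(\frac{h_i}2-u_{P\to i}\Big)\le C(X_n-X_{n-1})\;.
\]
Indeed, the two terms of a site cancel when both its shaded plaquettes are in $\cP_n$. The remaining terms come from $\cP_n\setminus\cP_{n-1}$ and are bounded with (\ref{eq:ubound}). Thus $X_{n-1}\le(1-c)X_n$, while $X_n\le C\ell^2$. It follows that all the messages of $u^*$ within distance $\ell/5$ of the center are at most $Ce^{-c\ell}$ in modulus.

\emph{Step 2: a quadratic form that grows.} Let $\cL$ be the linearized sweep at $u=0$ on the infinite fully frustrated lattice, acting on square summable perturbations. The signed adjacency matrix of a frustrated plaquette has eigenvalues $\pm\sqrt2$. Summing over the shaded plaquettes gives $\|A\|\le2\sqrt2$, so $M\ge1-2\sqrt2\,\theta+3\theta^2\ge1/3$.

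Let $y$ be settled for the linearized rule, and let $H$ and $H'$ be the fields of $y$ and $\cL y$. Applying (\ref{eq:SOR}) to the even sites and then to the odd ones gives $\|MH\|\le(1+\|A\|)\|H'-H\|$. So $\|H'-H\|\ge\|H\|/12$, and by (\ref{eq:dQ})
\[
Q(H')-Q(H)=(3\theta^2-1)\|H'-H\|^2\ge c\|H\|^2\;.
\]
Using the linearized rule twice on a link shows that each new message is $\theta^2$ times the old one, plus a combination of the fields at the two ends. Hence $\|\cL y\|\le\theta^2\|y\|+C\|H\|$, and so $\|\cL y\|^2\le\theta^2\|y\|^2+C\|H\|^2$. For small $\zeta>0$, the form $q_0(y)=Q(H)-\zeta\|y\|^2$ therefore satisfies $q_0(\cL y)-q_0(y)\ge c_0\|y\|^2$ on settled $y$, with $c_0=\zeta(1-\theta^2)$.

Let $y_0$ be the settled perturbation made of one unit message into an even site at the center and the three messages that it induces. Its fields do not all vanish, so $q_0(y_0)>0$ if $\zeta$ is small. Since $\cL y$ is always settled, the bounded form $q(y)=q_0(\cL y)-c_0\|y\|^2$ satisfies
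\begin{equation}
q(\cL y)-q(y)\ge c_0\|y\|^2\quad\text{for all }y\;,\qquad q(y_0)>0\;.
\label{eq:cone}
\end{equation}

\emph{Step 3: the non-linear dynamics.} Start from $u^0=u^*+e^{-c_1\ell}y_0$ and put $y^n=u^n-u^*$. The support of $y^n$ advances by two lattice spacings per sweep. For $n\le\ell/20$ it stays in the region of Step 1. Fix a small $\delta_1>0$ and take $\ell$ large. As long as $\|y^n\|\le\delta_1$, all the relevant derivatives $g_{ij}'$ are within $C\delta_1^2$ of their value at zero, so $\|y^{n+1}-\cL y^n\|\le C\delta_1^2\|y^n\|$. If $\delta_1$ is small enough, (\ref{eq:cone}) gives
\begin{equation}
q(y^{n+1})-q(y^n)\ge\tfrac12c_0\|y^n\|^2\ge c\,q(y^n)\;.
\label{eq:grow}
\end{equation}
Thus $q(y^n)$ grows geometrically. For small $c_1>0$ there must be a first $n\le\ell/20$ with $\|y^{n+1}\|>\delta_1$, and then $\|y^n\|\ge\delta_1/C$. The left side of (\ref{eq:grow}) is at most $C\|y^n\|\,\|y^{n+1}-y^n\|$. Hence $\|u^{n+1}-u^n\|\ge c\|y^n\|\ge\delta$ for a constant $\delta>0$.
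\end{proof}

\section{Conclusions}
\label{sec:Conc}

The Bethe spin-glass temperature has an exact meaning for single instances of the 2D random bond Ising model. For undamped checkerboard BP in zero field, it separates a phase in which some fixed point is stable uniformly in the size from a phase in which none is. The stable side is a property of all graphs of maximum degree four, however magnetized the fixed point may be. The unstable side comes from regions that cannot magnetize at any temperature. The threshold does not depend on the density of ferromagnetic bonds. Since these regions are rare, our proof requires samples far larger than those of Ref.~\cite{LMRR}, and it does not conflict with the better convergence seen there in the ferromagnetic phase.

Three questions remain open. Above $\TSG$ we have excluded sustained oscillations of small amplitude, but not large ones far from every fixed point. Below $\TSG$ and without dilution we have proved the loss of uniform stability, but not the failure of convergence in exact arithmetic. Finally, we do not know whether the spin-glass temperature of the Replica Cluster Variational Method plays the same role for GBP.

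\section*{Appendix: Frustrated plaquette}

We prove Lemma \ref{lem:plaq}. After changing the signs of some spins, we may take all the couplings equal to $\beta$ and the fields antiperiodic, $a_{n+4}=-a_n$. The function $g(x)=\arctanh(\theta\tanh x)$ is odd, is concave for $x\ge0$, and has $0<g'\le\theta$. By contraction, the messages are unique continuous functions of the fields.

\subsection*{The case $\theta\le9/11$}

On the link $(n,n+1)$ the messages are $f_n=g(x_n)$ and $\bar f_n=g(\bar x_n)$, with $x_n=a_n-\bar f_n$ and $\bar x_n=a_{n+1}-f_n$. Thus $G=\sum_{n=1}^4(a_n\bar f_n+a_{n+1}f_n)$. Put
\[
z_n=f_n+\bar f_n\;,\quad e_n=f_n-\bar f_n\;,\quad z_n^\pm=\tfrac14(z_{n\pm1}+3z_{n\pm2})\;,\quad P(x)=x-\tfrac{11}9g(x)\;.
\]
Following an idea from control theory \cite{WB}, we use
\[
Y=\sum_n\Big[P(x_n)\big(f_n-\tfrac12z_n^-\big)+P(\bar x_n)\big(\bar f_n-\tfrac12z_n^+\big)\Big]\ge0\;.
\]
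To see this, note that $P$ and $g$ are odd and nondecreasing, so their moduli at the eight cavity fields are similarly ordered. The subtracted terms pair them through a matrix whose entries, in modulus, form a doubly stochastic matrix. Birkhoff's theorem and the rearrangement inequality give $Y\ge0$.

Inserting $P(x_n)=a_n-z_n-\frac29f_n$ and $P(\bar x_n)=a_{n+1}-z_n-\frac29\bar f_n$, we obtain
\begin{multline*}
G+Y=\sum_n\Big\{\frac{z_n}8\big[7(a_n+a_{n+1})-3(a_{n-1}+a_{n+2})\big]\\
-\frac{10}9z_n\Big[z_n-\frac{z_n^-+z_n^+}2\Big]-\frac{e_n^2}9+\frac{e_n(z_n^--z_n^+)}{18}\Big\}\;.
\end{multline*}
The last two terms are together at most $(z_n^--z_n^+)^2/144$. We expand in the antiperiodic Fourier modes $\omega=\pm\pi/4,\pm3\pi/4$ and maximize over $z$. This gives $G\le\max_\omega[U(\omega)^2/4Z(\omega)]\sum_na_n^2$, where
\[
U(\omega)=\frac74\cos\frac\omega2-\frac34\cos\frac{3\omega}2\;,\qquad
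Z(\omega)=\frac{10}9\Big(1-\frac{\cos\omega}4\Big)-\frac{(\sin\omega+3\sin2\omega)^2}{576}\;.
\]
At $\omega=\pm\pi/4$ we have $U^2<1.77$ and $2Z>1.78$. At $\omega=\pm3\pi/4$ we have $U^2<1.86$ and $2Z>2.59$. The maximum is thus below $1/2$.

\subsection*{The case $\theta>9/11$}

Define the odd increasing function $k$ by $k(x-g(x))=2g(x)$. It is concave on $[0,\infty)$, because $k'=2g'/(1-g')$. It satisfies
\[
\sinh(p+k(p))=e^{2\beta}\sinh p\;,\qquad1+k'(p)=\tanh(p+k(p))\coth p\;.
\]
The even function $\Omega(p)=p(p+k(p))$ is convex, since $\Omega'=p+k+(p\coth p)\tanh(p+k)$ increases for $p>0$.

\emph{Bounds for one link.} Take a link with cavity fields $x,y$ and end fields $a=x+g(y)$, $b=y+g(x)$. Put $p_x=x-g(x)$, $p_y=y-g(y)$ and
\begin{equation}
W=\frac{a^2+b^2}2-2\big[a\,g(y)+b\,g(x)\big]=\Omega(p_x)+\Omega(p_y)-\frac{a^2+b^2}2\;.
\label{eq:W}
\end{equation}
The sum of $W$ over the four links is $\sum_na_n^2-2G$. By symmetry we may assume $a\ge|b|$. Since $a-b=p_x-p_y$ and $a+b=x+g(x)+y+g(y)$, this means $x\ge|y|$. We claim that
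\begin{align}
W&\ge(a-b)\,k\big(\tfrac{a-b}2\big)-ab\;,\label{eq:W1}\\
W&\ge\bar p^{\,2}-k(\bar p)^2\;,&&\bar p=\tfrac12(p_x+p_y)\ge0\;,\label{eq:W2}\\
W&\ge\tfrac12(a^2+b^2)+(a+|b|)\,k(|b|)&&\text{if }b\le0\;,\label{eq:W3}\\
W&\ge\tfrac12(a-b)^2-b^2&&\text{if }b\ge0\;.\label{eq:W4}
\end{align}
Bound (\ref{eq:W1}) follows from $\Omega(p_x)+\Omega(-p_y)\ge2\Omega((a-b)/2)$.

For (\ref{eq:W2}) put $z=g(x)+g(y)\ge0$. Expanding (\ref{eq:W}) gives
\[
W=\bar p^{\,2}-z^2+\tfrac14(a-b)^2+(a-b)[g(x)-g(y)]\;.
\]
Moreover $z=\frac12[k(p_x)+k(p_y)]\le k(\bar p)$, by concavity if $p_y\ge0$ and by subadditivity if $p_y<0$.

For (\ref{eq:W3}), note that $p_y=b-z\le b$. Hence $g(x)\ge-g(y)\ge k(|b|)/2$.

Bound (\ref{eq:W4}) states that $a\,g(y)+b\,g(x)\le b(a+b)/2$. If $y\ge0$, the left side is at most $z(a+b)/2$, and $z\le b$. If $y<0$, put $f=g(x)$, $t=-g(y)>0$ and $s=f-(a+b)/2$. We need $bs\le at$, so we may assume $s>0$. Since $x=a+t\ge|y|=f-b$, concavity of $g$ gives $t(a+t)\ge f(f-b)\ge s(a+s)$. Thus $t\ge s$, as required.

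\emph{Choice of a scale.} Let $p_*>0$ solve $k(p_*)=3p_*$, that is $4\cosh p_*\cosh2p_*=e^{2\beta}$. Here $e^{2\beta}>10>4\cosh\frac23\cosh\frac43$, so $p_*>2/3$. Also $k(p)>3p$ for $0<p<p_*$. We have
\begin{equation}
k(p)^2-p^2<9p_*^2\qquad\text{for all }p\ge0\;.
\label{eq:pstar}
\end{equation}
This is clear for $p\le p_*$. For $p=p_*+s$ we use $k'(p)\le\coth p-1\le\gamma e^{-2s}$, with $\gamma=2/(e^{2p_*}-1)$. The Cauchy-Schwarz inequality gives $k(p)\le3p_*+\gamma\sqrt s/2$. From $p_*>2/3$ we get $3p_*\gamma<1.44$ and $\gamma^2/4<0.13$. Therefore, using $\sqrt s\le s+\frac14$,
\[
k(p)^2-9p_*^2\le1.44\sqrt s+0.13\,s\le1.57\,s+0.36<\big(s+\tfrac23\big)^2<p^2\;.
\]

Suppose that $a_{\max}=\max_n|a_n|>0$. By (\ref{eq:W}), (\ref{eq:W2}) and (\ref{eq:pstar}), every link has $W>-\min(a_{\max},3p_*)^2$. Choose $0<\kappa<\min(a_{\max},3p_*)$ such that $W\ge-\kappa^2$ on all four links. Measure the fields, $p$ and $k$ in units of $\kappa$, and $W$ in units of $\kappa^2$. The bounds (\ref{eq:W1})--(\ref{eq:W4}) keep their form, and now
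\begin{equation}
W\ge-1\;,\qquad a_{\max}>1\;,\qquad k(p)>\min(1,3p)\quad\text{for }p>0\;.
\label{eq:units}
\end{equation}

\emph{Sum around the plaquette.} Let $\Gamma$ be the odd nondecreasing function equal to $2a$ on $[0,\frac13)$, to $(1+a)^2/2$ on $[\frac13,1]$, and to $2$ on $[1,\infty)$. We show that, for $a\ge|b|$,
\begin{equation}
W+1\ge\Gamma(a)-\Gamma(b)\;.
\label{eq:Gamma}
\end{equation}
\begin{enumerate}
\item If $b\ge1$, the right side vanishes and we use (\ref{eq:units}).
\item If $\frac13\le b<1$, we use (\ref{eq:W4}). That bound increases with $a$, so we may assume $a\le1$. It then gives (\ref{eq:Gamma}) with a surplus $(1-a)(1+b)$.
\item If $b\le-\frac13$, bound (\ref{eq:W3}) gives $W+1>\frac12(1+a)^2+\frac12(1+|b|)^2\ge\Gamma(a)+\Gamma(|b|)$.
\item If $|b|<\frac13$ and $a-b\ge\frac23$, bound (\ref{eq:W1}) gives $W+1>1+a-b-ab$. The surplus is $(a-1)(1-b)$ for $a\ge1$. For $a\le1$ it is at least $(1-a)(1+b)-\frac12(1-a)^2\ge0$.
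\item If $|b|<\frac13$ and $a-b<\frac23$, then $a<1$, and (\ref{eq:W1}) gives
\[
W+1\ge\tfrac32(a-b)^2-ab+1\ge2(a-b)+\tfrac13(1-a)\ge\Gamma(a)-2b\;.
\]
The first step is strict when $a>b$.
\end{enumerate}

Start from a site with $|a_n|=a_{\max}$. In four steps the field goes to $-a_n$, so the total variation of $\Gamma$ is at least $4$. Some link on the way has, up to the symmetries, $a>0\ge b$, and there (\ref{eq:Gamma}) is strict. Summing over the links gives $\sum W>0$. Hence $G<\frac12\sum_na_n^2$ whenever the fields do not all vanish.

Finally, for small fields the link equations can be linearized:
\[
G=\sum_n\frac{2\theta a_na_{n+1}-2\theta^2a_n^2}{1-\theta^2}+o\Big(\sum_na_n^2\Big)\le\Big[\frac{\sqrt2\,\theta-2\theta^2}{1-\theta^2}+o(1)\Big]\sum_na_n^2\;.
\]
The last fraction is below $1/2$, because $1-2\sqrt2\,\theta+3\theta^2>0$. Compactness of $[-4\beta,4\beta]^4$ now provides $\eta>0$. \qed

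\end{document}
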